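# ADAPTIVE ESTIMATION WITH ARBITRARILY MANY PARTIALLY OVERLAPPING MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Regression models fitted to one dataset overlap when they share some of their coefficients. Adaptive composite M-estimation (ACME) finds such overlap by penalizing pairwise differences, and is known to have the oracle distribution when the numbers of models and covariates are fixed. We show that, once the penalty is renormalized, the number of models needs no restriction. The losses may be nonsmooth, misspecified and arbitrarily dependent, the number of covariates may be $o(n)$, and no minimum gap between distinct coefficients is imposed. We ask instead that near ties carry vanishing weight, and show that this is necessary in the worst case. All but a vanishing fraction of the coefficients are then selected and fused correctly and have the oracle's normal law. In quantile regression this gives the oracle law on arbitrarily fine grids, although exact recovery of the overlap is impossible once the grid has order $\sqrt n$ levels.

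*Key words and phrases:* Composite loss function, diverging number of models, margin condition, oracle property, pairwise fusion, quantile process.

## 1. Introduction

One regression model describes one feature of a conditional distribution, and a fuller description calls for many. Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)$, where $x=(1,x_1,\dots,x_p)^T$. Given convex losses $L_1,\dots,L_K$ and positive weights $w_k$ summing to one, the composite loss is

$$\sum_{k=1}^K w_k\sum_{i=1}^n L_k(y_i,x_i^T\beta_k).\tag{1.1}$$

Zou and Yuan (2008) and Bradic, Fan, and Wang (2011) use (1.1) with slopes common to all models. Shin, Fine, and Liu (2016) let the pattern of shared slopes be unknown. Their ACME adds penalties on all $|\beta_{kj}|$ and all $|\beta_{kj}-\beta_{lj}|$. Their Theorems 2 and 3 state that, for fixed $K$ and $p$, it recovers the zeros and ties and has the limit law of an oracle that knows them. They leave growing numbers of models and covariates as an open problem.

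Growth in $K$ raises a difficulty that growth in $p$ does not. Suppose the models are $K$ equally spaced regression quantiles, and a slope is constant on part of the quantile range and varies smoothly elsewhere. Distinct coefficients are then $O(1/K)$ apart, which for large $K$ is below the noise level. An oracle theorem cannot be proved by first recovering the structure exactly.

Existing theory does not cover this situation. Fan, Xue, and Zou (2014) and Tan, Wang, and Zhou (2022) give high-dimensional oracle results for one loss. Zheng, Peng, and He (2015) select variables over a continuum of quantiles without fusing them, and Jiang, Bondell, and Wang (2014) fuse a fixed number of quantiles. Ke, Fan, and Wu (2015), Ma and Huang (2017), and Chen and Mukherjee (2026) fuse many parameters, but use a minimum gap to obtain exact recovery. Duan and Wang (2023) and Li and Li (2026) give guarantees that need no gap. These are error rates for independent tasks, and their sample size conditions involve the number of tasks. Closest in spirit is Dzemski and Okui (2020), who obtain an oracle limit despite misclassification for $k$-means with finitely many groups a fixed distance apart.

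We prove an oracle theorem for ACME in which $K$ is arbitrary and $p$ may be $o(n)$. The minimum gap is replaced by a bound on the weight of near ties, analogous to the margin condition of Mammen and Tsybakov (1999). For fixed $K$ and $p$ the theorem reduces to the conclusions of Shin, Fine, and Liu (2016).

Section 2 sets out the assumptions and studies the oracle. Section 3 gives the estimator, the main theorems and a matching impossibility result. Section 4 treats examples, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. Oracle Estimation for Many Overlapping Models

### 2.1. Models and notation

The distribution, the losses, the nonrandom weights, $K$ and $d=p+1$ may all depend on $n$. The response takes values in any measurable space. Let $\beta_k^0$ minimize the $k$th risk, and write $w(\mathcal B)=\sum_{k\in\mathcal B}w_k$.

A *cell* is a pair $(k,j)$ with $1\le k\le K$ and $0\le j\le p$. The probability measure $\nu$ gives it mass $w_k/d$. Arrays indexed by cells carry the inner product $\langle\cdot,\cdot\rangle_\nu$ and norm $\|\cdot\|_\nu$ of $L^2(\nu)$, while $\|\cdot\|$ is the Euclidean norm.

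The *class* of a slope cell is $G_{kj}=\{l:\beta^0_{lj}=\beta^0_{kj}\}$. For intercepts we put $G_{k0}=\{k\}$. A *zero cell* has $j\ge1$ and $\beta^0_{kj}=0$. The oracle knows the space $\mathcal S$ of arrays that vanish on zero cells and are constant on classes. The orthogonal projection $\Pi$ onto $\mathcal S$ sets zero cells to zero and takes weighted averages over the other classes.

### 2.2. Assumptions and quadratic approximation

**B1.** Each $L_k(y,\cdot)$ is finite and convex, with right derivative $\psi_k(y,\cdot)$. The scores $\zeta_k=-\psi_k(y,x^T\beta_k^0)x$ have mean zero, and the $\zeta_{kj}^2$ are uniformly integrable over $n,k,j$.

**B2.** The Hessians $H_k$ of the risks at $\beta_k^0$ have eigenvalues at least $\kappa$ and absolute row sums at most $B$, for constants $0<\kappa\le1\le B$.

Let $\xi_k=n^{-1/2}\sum_i\zeta_k(x_i,y_i)$, and define

$$F_k(v)=\sum_{i=1}^n\big\{L_k(y_i,x_i^T\beta_k^0+x_i^Tv/\sqrt n)-L_k(y_i,x_i^T\beta_k^0)\big\},$$

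$$\Delta_k(M)=\sup_{\|v\|\le M\sqrt d}\frac{|F_k(v)+\xi_k^Tv-v^TH_kv/2|}{d+\|v\|^2},\qquad \rho_n(M)=\max_kE\Delta_k(M).$$

**B3.** $\rho_n(M)\to0$ for every fixed $M$.

The maximum is outside the expectation, so B1–B3 concern one model at a time. They restrict neither $K$ nor the dependence between the losses.

To verify B3, let $R_k$ be the excess risk of model $k$ and put

$$\omega_k(t)=\psi_k(y,x^T\beta_k^0+t)-\psi_k(y,x^T\beta_k^0-t),$$

$$b_n(r)=\max_k\sup_{0<\|v\|\le r}\frac{|R_k(\beta_k^0+v)-v^TH_kv/2|}{\|v\|^2},\qquad \sigma_n^2(r)=\max_k\frac{E\{\|x\|^2\omega_k^2(r\|x\|)\}}d.$$

**Lemma 1.** *Let B1 hold, $M=M_n\ge1$, and $r=M\sqrt{d/n}$.*

(a) *We have $\rho_n(M)\le b_n(r)+20\sigma_n(r)$.*

(b) *Suppose the variables $x^Te$, $\|e\|=1$, are uniformly sub-Gaussian and $\omega_k(t)\le B(1+t)$. Suppose $E\{\omega_k^2(t)\mid x\}$ and $b_n(t)$ are at most $\bar\omega(t)$, for a fixed function with $\bar\omega(0+)=0$. Then $\rho_n(M_n)\to0$ whenever $r\to0$.*

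For sub-Gaussian covariates, B3 therefore holds when $p=o(n)$ for the squared and logistic losses. It also holds for check losses if the conditional density is uniformly bounded and Lipschitz.

### 2.3. Asymptotic properties of the oracle

Write $(Hu)_k=H_ku_k$. We represent the oracle by its linear term,

$$u^o=\operatorname*{argmin}_{u\in\mathcal S}\big\{\tfrac12\langle u,Hu\rangle_\nu-\langle\xi,u\rangle_\nu\big\}=:T\xi.\tag{2.1}$$

For fixed $K$ and $p$, this is the leading term of $\sqrt n$ times the error of the oracle M-estimator. Its distinct entries have exactly the covariance $\mathcal H^{-1}\mathcal J\mathcal H^{-1}$ in Theorems 1 and 3 of Shin, Fine, and Liu (2016). The residual score $g=\xi-Hu^o$ satisfies $\Pi g=0$.

Call a sequence of random arrays $U$ *uniformly square integrable* (USI) if $\sup_nE\int U^21(|U|>A)\,d\nu\to0$ as $A\to\infty$.

**Lemma 2.** *Under B1 and B2, the arrays $\xi$, $H^{-1}\xi$, $T\zeta$, $u^o$ and $g$ are USI.*

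**Theorem 1.** *Under B1 and B2, there are nonrandom sets of cells $\mathcal D_n$ with $\nu(\mathcal D_n)\to1$ and the following property. For each fixed $N$, the bounded Lipschitz distance between the law of $(u^o_{c_1},\dots,u^o_{c_N})$ and the centered normal law with the same covariance tends to zero, uniformly over $c_1,\dots,c_N\in\mathcal D_n$.*

## 3. Adaptive Composite M-estimation without Separation

We use a one-step folded concave penalty (Zou and Li (2008)), the version implemented by Shin, Fine, and Liu (2016). For a constant $a\ge1$, assume

$$0\le p_\lambda'\le\lambda,\qquad p'_\lambda(t)\ge\lambda/a\ \ (0\le t\le\lambda/a),\qquad p'_\lambda(t)=0\ \ (t>a\lambda).$$

SCAD and MCP qualify. Let $\tilde\beta_k$ minimize the $k$th empirical loss, with $\tilde\beta_k=0$ if there is no minimizer. For a bandwidth $h\in[2a\lambda,\infty]$, put $D_{kj}=w\{l:|\tilde\beta_{lj}-\tilde\beta_{kj}|\le2h\}$. Let $\hat\beta$ be any minimizer of the sum of (1.1) and

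$$n\sum_{j=1}^p\Big\{\sum_kw_kp'_\lambda(|\tilde\beta_{kj}|)|\beta_{kj}|+\sum_{k<l}\frac{w_kw_l\,p'_\lambda(|\tilde\beta_{kj}-\tilde\beta_{lj}|)}{\max(D_{kj},D_{lj})}|\beta_{kj}-\beta_{lj}|\Big\}.\tag{3.1}$$

This is a convex problem. We assume that a minimizer exists with probability tending to one, as is automatic for check, squared and Huber losses. The normalization bounds the total pull of the penalty on any one coefficient, however many neighbors it has. When $h=\infty$, every $D_{kj}$ equals one.

Write $\hat u=\sqrt n(\hat\beta-\beta^0)$, $\Lambda=\sqrt n\lambda$, and $W_{kj}(r)=w\{l:|\beta^0_{lj}-\beta^0_{kj}|\le r\}$. The *weight of near ties* is

$$m_n=\int_{j\ge1}\Big\{1(0<|\beta_{kj}^0|\le2a\lambda)+\frac{W_{kj}(2a\lambda)-W_{kj}(0)}{W_{kj}(h)}\Big\}d\nu.$$

We impose three conditions.

**C1.** $\Lambda\to\infty$ and $\min(K,\Lambda^2)\,\rho_n(14\Lambda/\kappa)\to0$.

**C2.** $\Lambda^2m_n\to0$.

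**C3.** For each fixed $A$, the nonzero slope cells with $G_{kj}\ne\{k\}$ and $\Lambda W_{kj}(0)\le AW_{kj}(3h)$ have $\nu$-measure tending to zero.

Under B3, C1 holds for every $K$ when $\Lambda$ grows slowly enough. C3 asks that most true ties not be swamped by their neighbors. It is automatic in Corollary 1 below.

**Theorem 2.** *Under B1, B2 and C1–C3, there are random sets of cells $\mathcal C_n$ with $\nu(\mathcal C_n)\to_p1$ such that, for all slope cells $(k,j),(l,j)\in\mathcal C_n$:*

(a) *$\hat\beta_{kj}=0$ if and only if $\beta^0_{kj}=0$;*

(b) *$\beta^0_{kj}=\beta^0_{lj}$ implies $\hat\beta_{kj}=\hat\beta_{lj}$;*

(c) *$\hat\beta_{kj}=\hat\beta_{lj}$ implies $|\beta^0_{kj}-\beta^0_{lj}|<\lambda$.*

**Theorem 3.** *Under the conditions of Theorem 2, there are random sets of models $\mathcal R$ with $w(\mathcal R)\to_p1$ and*

$$\frac1d\sum_{k\in\mathcal R}w_k\|\hat u_k-u^o_k\|^2\to_p0.$$

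*Consequently*

$$\int E\min(1,|\hat u-u^o|)\,d\nu\to0,\tag{3.2}$$

*and the normal approximation of Theorem 1 holds for $\hat u$, with the covariance of the oracle.*

These results allow a vanishing fraction of exceptional coefficients. The next one applies to a model chosen in advance, however small its weight.

**Theorem 4.** *Assume the conditions of Theorem 2, with $d$ bounded and $h=\infty$. Let $k=k_n$ be nonrandom, let $c>0$ be fixed, and suppose each $j\ge1$ satisfies one of the following:*

(i) *$\beta^0_{kj}=0$;*

(ii) *$\beta^0_{kj}\neq0$ and $w(G_{kj})\ge c$;*

(iii) *$G_{kj}=\{k\}$, $|\beta^0_{kj}|>2a\lambda$, and $\Lambda\{W_{kj}(2a\lambda)-w_k\}\to0$.*

*Then $\hat u_k-u_k^o\to_p0$, and the normal approximation holds for $\hat u_k$. With probability tending to one, $\hat\beta_{kj}=0$ in case* (i)*, and in case* (ii) *$\hat\beta_{kj}$ equals the common estimate of its class on $\mathcal C_n$.*

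The choice $h=2a\lambda$ reduces C2 and C3 to one condition, which involves neither the number nor the sizes of the classes. Define the *impurity*

$$\varepsilon_n(r)=\int_{j\ge1}\Big\{1(0<|\beta^0_{kj}|\le r)+1-\frac{W_{kj}(0)}{W_{kj}(r)}\Big\}d\nu.$$

A minimum gap condition requires this to be exactly zero at some $r\gg n^{-1/2}$.

**Corollary 1.** *Suppose B1–B3 hold and*

$$\varepsilon_n(C/\sqrt n)\to0\quad\text{for every }C>0.\tag{3.3}$$

*Take $h=2a\lambda$, and let $\Lambda\to\infty$ slowly enough, at a rate determined by upper bounds for $\varepsilon_n$ and $\rho_n$. Then Theorems 2 and 3 apply, and the conclusion of Theorem 2(c) can be strengthened to $\beta^0_{kj}=\beta^0_{lj}$.*

No weaker bound on the impurity suffices, for any estimator. To see this, take $p=1$ with $x_1=\pm1$ equiprobable. Let $y\in\mathbb R^K$ have coordinates $\beta^0_{k1}x_1+e_k$, with standard normal errors independent of each other and of $x$. Let $L_k$ be half the squared error in coordinate $k$, with $w_k=1/K$ and $K\to\infty$. Given nondecreasing functions $\bar\varepsilon_n\ge0$, let $\mathcal P_n$ consist of these distributions with $\varepsilon_n(r)\le\bar\varepsilon_n(r)$ for $0<r<1$.

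**Theorem 5.** *An estimator satisfying (3.2) uniformly over $\mathcal P_n$ exists if and only if $\bar\varepsilon_n(C/\sqrt n)\to0$ for every $C>0$.*

Leeb and Pötscher (2008) describe the related failure of oracle properties at distance $n^{-1/2}$ in fixed dimension.

## 4. Examples

### 4.1. A fixed number of models

Fix the distribution, $K$, $p$ and the weights. Assume A1–A4 of Shin, Fine, and Liu (2016): convex losses with finite risks and unique minimizers, almost sure differentiability and square integrable scores at the minimizers, and positive definite Hessians. Assume also, as in Niemiro (1992), that $\psi_k(y,x^T\beta)x$ is square integrable for $\beta$ near $\beta_k^0$.

Then $b_n(r)\to0$ as $r\to0$. By monotonicity, $\|x\|\omega_k(r\|x\|)$ is at most twice the largest score norm at the vertices of a small fixed cube about $\beta_k^0$. Hence $\sigma_n(r)\to0$ by dominated convergence. So C1–C3 hold with $h=\infty$ whenever $\lambda\to0$ and $\sqrt n\lambda\to\infty$.

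Here (3.1) is the one-step ACME penalty up to fixed positive factors. Every cell has fixed positive mass, so Theorems 2 and 3 give exact recovery with probability tending to one and the limit $N(0,\mathcal H^{-1}\mathcal J\mathcal H^{-1})$.

Some condition beyond A1–A4 is needed for the quadratic expansion, even in this setting. Take an intercept-only model in which $y$ has density $|y|$ on $(-1,1)$, and let $L(y,t)=(|t|/|y|-1)_+-t\operatorname{sign}(y)$. The risk is $t^2$ for $|t|\le1$, and A1–A4 hold. Yet $F(v)=-\xi v$, with no quadratic term, with probability $(1-v^2/n)^n\to e^{-v^2}$.

### 4.2. Quantile regression on arbitrarily fine grids

Let $L_k$ be the check losses at $K$ equally spaced levels $\tau_k$ spanning a compact interval in $(0,1)$, with $w_k=1/K$. Let the conditional quantiles be $x^T\beta(\tau)$. The constants below do not depend on $n$.

**Q1.** The dimension is fixed and $x$ is bounded. The conditional density is uniformly bounded and Lipschitz within a fixed distance of $x^T\beta(\tau)$. The Hessians have eigenvalues at least $\kappa$.

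**Q2.** For each $j\ge1$, the range of $\tau$ splits into intervals of length at least $c$. On each, $\beta_j$ is either constant (a *plateau*) or satisfies $|\beta_j(\tau)-\beta_j(\tau')|\ge c|\tau-\tau'|^\vartheta$. Distinct numbers among zero and the plateau values are at least $c$ apart. Only $o(K)$ grid levels outside the plateaus take part in a tie.

The last requirement is automatic for monotone $\beta_j$.

**Corollary 2.** *Assume Q1 and Q2, and let $K\to\infty$ at any rate. With $h=\infty$ and $\lambda=n^{-1/2}\min(\log n,K^{1/4})$, Theorems 2 and 3 apply. Theorem 4 applies at every level at which each slope either lies on a plateau, or is untied and farther than $2a\lambda$ from zero and from its plateau values.*

The exceptional set in Theorem 2 cannot be removed.

**Proposition 1.** *Suppose $\liminf K/\sqrt n>0$ and the grid spans $[1/4,3/4]$. There are two sequences of distributions satisfying Q1 and Q2 such that no procedure recovers all ties exactly with probability tending to one under both.*

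### 4.3. More covariates than observations

Let $J$ be the set of covariates active in some model. Suppose separate sparse estimators satisfy $\max_kP(\|\check\beta_k-\beta_k^0\|_\infty>r_n)\le\eta_n$. For quantile regression, see Belloni and Chernozhukov (2011). Suppose also that $w\{k:|\beta^0_{kj}|>2r_n\}\ge2\pi_n$ for each $j\in J$, where $\eta_n/\pi_n\to0$. Retain covariate $j$ if $w\{k:|\check\beta_{kj}|>r_n\}\ge\pi_n$.

By Markov's inequality, the inaccurate fits have weight below $\pi_n$ with probability at least $1-\eta_n/\pi_n$. On that event exactly $J$ is retained. The conditions of Section 3 are then needed only for the submodel with $d=|J|+1$, and $K$ remains unrestricted.

## 5. Concluding Remarks

The two halves of the oracle property separate as the number of models grows. Exact overlap recovery can become impossible, while the oracle distribution persists for any $K$ if near ties are rare.

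The results have several limits. When $p$ grows they concern most coefficients, and not arbitrary linear contrasts. Equivalence with the oracle is on the scale $n^{-1/2}$. This is the oracle's own scale for regression quantiles, but an oracle that pools many independent responses converges faster. Finally, the weights and $\lambda$ are nonrandom, and we have not analyzed their choice from the data.

## Appendix: Proofs

The convexity arguments follow the tradition of Pollard (1991). Duan and Wang (2023) also use a bounded penalty gradient to limit the influence of outlying tasks. Writing a centered vector as an average of pairwise differences is standard for fusion penalties; see, for example, Li and Li (2026). Throughout, $n$ is large enough that $\Lambda\ge1$.

### A.1. Proof of Lemma 1

Fix $k$, let $t_i=x_i^T\beta_k^0$, and put

$$\ell_i(t)=\int_0^t\{\psi_k(y_i,t_i+s)-\psi_k(y_i,t_i)\}\,ds.$$

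Then $F_k(v)+\xi_k^Tv=\sum_i\ell_i(x_i^Tv/\sqrt n)$. For $\|v\|\le M\sqrt d$, the mean of this sum is within $b_n(r)\|v\|^2$ of $v^TH_kv/2$.

(a) On the relevant range, $\ell_i$ is Lipschitz with constant $\omega_i$, the value of $\omega_k(r\|x\|)$ at observation $i$. Let $\epsilon_i$ be Rademacher signs. Symmetrization and the contraction inequality (Ledoux and Talagrand (1991, Theorem 4.12)) each cost a factor of two. For $s\le M$, the expected supremum of the absolute centered sum over $\|v\|\le s\sqrt d$ is therefore at most

$$4s\sqrt d\,E\Big\|n^{-1/2}\sum_i\epsilon_i\omega_ix_i\Big\|\le4sd\,\sigma_n(r).$$

Apply this to the ball $\|v\|\le\sqrt d$ and to the shells $2^{m-1}\sqrt d<\|v\|\le\min(2^m,M)\sqrt d$. After division by $d+\|v\|^2$, the total is at most $(4+16\sum_{m\ge1}2^{-m})\sigma_n(r)=20\sigma_n(r)$.

(b) Fix $\eta\in(0,1]$. Write $\ell_i=\ell_i^{(1)}+\ell_i^{(2)}$, where $\ell_i^{(1)}$ is obtained by clipping $s$ to $[-\eta,\eta]$ in the integrand. This part has Lipschitz constant $\omega_k(\eta)$, so the argument in (a) bounds its contribution by $C\bar\omega(\eta)^{1/2}$. The other part satisfies $0\le\ell_i^{(2)}(t)\le(2B/\eta)t^21(|t|>\eta)$.

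Fix $A$. Once $\eta/r\ge2A$, the centered sum of the $\ell_i^{(2)}$ contributes at most $(16B/\eta)EZ$, where

$$Z=\sup_{\|e\|=1}n^{-1}\sum_i(|x_i^Te|-A)_+^2.$$

The function $t^2-(|t|-A)_+^2$ is $2A$-Lipschitz, so contraction gives

$$EZ\le\sup_{\|e\|=1}E(|x^Te|-A)_+^2+E\Big\|n^{-1}\sum_ix_ix_i^T-Exx^T\Big\|_{\rm op}+8A\Big(\frac{E\|x\|^2}n\Big)^{1/2}.$$

For uniformly sub-Gaussian vectors the middle term is $O(\sqrt{d/n}+d/n)$ (Vershynin (2012, Remark 5.40)), and $d/n\to0$. Let $n\to\infty$, then $A\to\infty$, then $\eta\to0$. ∎

### A.2. Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* An array is USI exactly when, for each $\eta>0$, it can be written as $U'+U''$ with $U'$ bounded uniformly in $n$ and $E\|U''\|_\nu^2\le\eta$. Hence USI is preserved by nonrandom operators that are uniformly bounded on both $L^2(\nu)$ and $L^\infty(\nu)$. It is also preserved by limits of such operators in the $L^2$ operator norm, if the convergence is uniform in $n$.

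The array $\zeta$ is USI by B1. Split each $\zeta_{kj}$ into a bounded centered part and a centered part of uniformly small variance. The normalized sum of the first has bounded fourth moment, and that of the second has small variance. So $\xi$ is USI.

Solving $\Pi Hu^o=\Pi\xi$ in $\mathcal S$ gives

$$T=B^{-1}\sum_{m\ge0}\{\Pi(I-H/B)\}^m\Pi.$$

By B2, $\Pi(I-H/B)$ has norm at most $1-\kappa/B$ on $L^2(\nu)$ and at most $2$ on $L^\infty(\nu)$. Thus $T$ preserves USI. So does $H^{-1}$, by the same series with $\Pi$ replaced by $I$, and so does $H$. ∎

*Proof of Theorem 1.* The array $u^o$ is $n^{-1/2}$ times a sum of independent copies of the centered array $\phi=T\zeta$. By Lemma 2,

$$\theta_n=E\int\phi^21(|\phi|>n^{1/8})\,d\nu\to0.$$

Let $\mathcal D_n$ consist of the cells $c$ with $E\phi_c^21(|\phi_c|>n^{1/8})\le\theta_n^{1/2}$. Then $\nu(\mathcal D_n)\ge1-\theta_n^{1/2}$.

For these cells, truncating the summands at $n^{1/8}$ and recentering changes each coordinate by at most $\theta_n^{1/4}$ in $L^2$. The same holds for the corresponding normal vectors, coupled to have the joint covariance of the original and truncated summands. The third absolute moments of the normalized truncated summands add to $O(n^{-1/8})$. Lindeberg's replacement argument completes the proof. ∎

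### A.3. Regular models

Put $M=14\Lambda/\kappa$ and $\Delta_k=\Delta_k(M)$, and define the set of regular models

$$\mathcal R=\{k:\Delta_k\le\kappa/8,\ \|\xi_k\|\le\Lambda\sqrt d,\ \|u_k^o\|\le\Lambda\sqrt d\}.$$

Let $k\in\mathcal R$ and $\|u\|,\|v\|\le M\sqrt d$. The definition of $\Delta_k$ and the bound $\|u\|^2\le2\|v\|^2+2\|u-v\|^2$ give

$$F_k(u)-F_k(v)\ge(H_kv-\xi_k)^T(u-v)+\frac\kappa4\|u-v\|^2-3\Delta_k(d+\|v\|^2).\tag{A.1}$$

If $U$ is USI, the decomposition in Section A.2 shows that the variables $\|U_k\|^2/d$ are uniformly integrable under $w\otimes P$. Since $\max_kE\Delta_k\to0$ and $\Delta_k$ is bounded on $\mathcal R$,

$$\Lambda^2w\{k:\|U_k\|>\Lambda\sqrt d\}\to_p0,\qquad\sum_{k\in\mathcal R}w_k\Delta_k(1+\|U_k\|^2/d)\to_p0.\tag{A.2}$$

Call a cell *good* if $k\in\mathcal R$ and $|\tilde\beta_{kj}-\beta^0_{kj}|\le\lambda/(2a)$, and *bad* otherwise. Let $\delta$ be the $\nu$-measure of the bad cells.

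**Lemma 3.** *Assume B1, B2 and C1.*

(a) *If $k\in\mathcal R$, $\gamma\in\partial F_k(u)$ and $\|\gamma\|\le2\Lambda\sqrt d$, then $\|u\|\le13\Lambda\sqrt d/\kappa$. Moreover, for a constant $C$,*

$$\|\gamma\|/\sqrt d\le\|\xi_k\|/\sqrt d+C(1+\|u\|^2/d).\tag{A.3}$$

(b) *We have $\Lambda^2\delta\to_p0$.*

*Proof.* (a) On the sphere $\|v\|=13\Lambda\sqrt d/\kappa$,

$$F_k(v)\ge\frac\kappa4\|v\|^2-\Lambda\sqrt d\,\|v\|=\frac94\Lambda\sqrt d\,\|v\|.$$

Since $F_k$ is convex and $F_k(0)=0$, the last bound persists outside the sphere. But $F_k(u)\le\gamma^Tu\le2\Lambda\sqrt d\|u\|$, so $u$ is inside.

For (A.3), take $v$ of length $\sqrt d$ in the direction of $\gamma$. Then $\sqrt d\|\gamma\|\le F_k(u+v)-F_k(u)$. Both points are in the ball of radius $M\sqrt d$, so the right side is at most

$$(\|\xi_k\|+B\|u\|)\sqrt d+\frac{Bd}2+\frac\kappa8(2d+\|u+v\|^2+\|u\|^2).$$

Division by $d$ gives (A.3).

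(b) Markov's inequality and the union bound give, for $\eta>0$,

$$P\big(\Lambda^2w\{k:\Delta_k>\kappa/8\}>\eta\big)\le(8/\kappa)\rho_n(M)\min(\Lambda^2/\eta,K)\to0.$$

Together with (A.2), this shows that $\Lambda^2w(\mathcal R^c)\to_p0$.

For $k\in\mathcal R$, the proof of (a) shows that the separate fit exists and that $\tilde u_k=\sqrt n(\tilde\beta_k-\beta^0_k)$ is inside the sphere. Apply (A.1) with $u=\tilde u_k$ and $v=v_k=H_k^{-1}\xi_k$. The left side is nonpositive, so (A.2) gives

$$V:=d^{-1}\sum_{k\in\mathcal R}w_k\|\tilde u_k-v_k\|^2\to_p0.$$

By Lemma 2,

$$\Lambda^2\delta\le\Lambda^2w(\mathcal R^c)+\Lambda^2\nu\{|H^{-1}\xi|>\Lambda/(4a)\}+16a^2V\to_p0.\qquad∎$$

### A.4. The penalty weights

For $j\ge1$ and $l\ne k$, let

$$\alpha_{kj}=\sqrt n\,p_\lambda'(|\tilde\beta_{kj}|),\qquad\alpha_{klj}=\frac{\sqrt n\,p'_\lambda(|\tilde\beta_{kj}-\tilde\beta_{lj}|)}{\max(D_{kj},D_{lj})}.$$

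Set these to zero for $j=0$, and set $\alpha_{kkj}=0$. By the definition of $D_{kj}$,

$$\alpha_{kj}\le\Lambda,\qquad\sum_lw_l\alpha_{klj}\le\Lambda.\tag{A.4}$$

Regard each penalty term as a link, either from a cell to zero or between two cells. A link to zero is *internal* if $k\in\mathcal R$ and $(k,j)$ is a zero cell. A pair link is internal if $k,l\in\mathcal R$ and $l\in G_{kj}$. Let $f_{kj}$ be the sum of the terms $\alpha_{kj}$ and $w_l\alpha_{klj}$ over the links at $(k,j)$ that are not internal.

Fix $A>0$. An internal link to zero is *strong* if $\alpha_{kj}\ge2A$. An internal pair link is strong if $\alpha_{klj}w(G_{kj})\ge2A$. For a zero cell, let $q_{kj}$ indicate that its link to zero is not strong. For any other cell, let

$$q_{kj}=\frac{w\{l\in G_{kj}\setminus\{k\}:\text{the link to }(l,j)\text{ is not strong}\}}{w(G_{kj})}.$$

**Lemma 4.** *Under the conditions of Theorem 2, $\|f\|_\nu\to_p0$, and $\|q\|_\nu\to_p0$ for each fixed $A$.*

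*Proof.* We use a one-dimensional covering inequality of the type in Stone (1977). Given real $t_1,\dots,t_K$ and $r\in(0,\infty]$, let $N_k=\{l:|t_l-t_k|\le r\}$. For any set $\mathcal B$,

$$\sum_kw_k\frac{w(N_k\cap\mathcal B)}{w(N_k)}\le2w(\mathcal B).\tag{A.5}$$

To see this, fix $l\in\mathcal B$. The indices with $t_k\in[t_l-r,t_l]$ are all neighbors of one another, so their values of $w_k/w(N_k)$ sum to at most one. The same holds to the right of $t_l$. Summing over $l$ proves (A.5). It follows that the cells whose neighborhood is more than half bad, by weight, have measure at most $4\delta$.

We first bound $f$. By symmetry and (A.4), links with a bad end contribute at most $3\Lambda\delta$ to $\int f\,d\nu$. Consider any remaining link that is not internal and has positive weight. It satisfies $0<|\beta^0_{kj}|\le2a\lambda$ if it goes to zero, and $0<|\beta^0_{kj}-\beta^0_{lj}|\le2a\lambda$ otherwise.

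Apply (A.5) to the true coefficients with $r=h$. Outside a set of measure $4\delta$, each good slope cell has $D_{kj}\ge W_{kj}(h)/2$. Hence $\int f\,d\nu\le\Lambda(2m_n+7\delta)$. Since $f\le2\Lambda$, C2 and Lemma 3 give

$$\|f\|_\nu^2\le2\Lambda^2(2m_n+7\delta)\to_p0.$$

We next bound $q$. A good zero cell has $\alpha_{kj}\ge\Lambda/a\ge2A$ for large $n$. Apply (A.5) to the separate fits with $r=2h$. Outside a set $\mathcal E$ of measure at most $5\delta$, each slope cell is good and has $D_{kj}\le2W_{kj}(3h)$. Two cells of one class, both outside $\mathcal E$, therefore satisfy

$$\alpha_{klj}w(G_{kj})\ge\frac{\Lambda W_{kj}(0)}{2aW_{kj}(3h)}.$$

This is at least $2A$ unless the class lies in the set described in C3 with constant $4aA$. Counting pairs with an end in $\mathcal E$ gives $\|q\|_\nu^2\le\int q\,d\nu\le10\delta+o(1)$. ∎

### A.5. Proofs of Theorems 2 and 3

*Step 1: optimality.* There are subgradients $\gamma_k\in\partial F_k(\hat u_k)$, $s_{kj}\in\partial|\cdot|(\hat\beta_{kj})$ and $s_{klj}=-s_{lkj}\in\partial|\cdot|(\hat\beta_{kj}-\hat\beta_{lj})$ such that

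$$\gamma_{kj}+\alpha_{kj}s_{kj}+\sum_lw_l\alpha_{klj}s_{klj}=0.\tag{A.6}$$

By (A.4), $\|\gamma_k\|\le2\Lambda\sqrt d$, so Lemma 3(a) applies to $\hat u_k$ for $k\in\mathcal R$.

Put $z_k=(\hat u_k-u^o_k)1(k\in\mathcal R)$, and define

$$\mathrm{Pen}(v)=\frac1d\Big\{\sum_{\text{internal}}w_k\alpha_{kj}|v_{kj}|+\sum_{\text{internal},\,k<l}w_kw_l\alpha_{klj}|v_{kj}-v_{lj}|\Big\}.$$

On an internal link to zero, $z_{kj}=\sqrt n\hat\beta_{kj}$. On an internal pair link, $z_{kj}-z_{lj}=\sqrt n(\hat\beta_{kj}-\hat\beta_{lj})$. Taking the inner product of (A.6) with $z$ thus gives

$$\langle\gamma,z\rangle_\nu+\mathrm{Pen}(z)\le\|f\|_\nu\|z\|_\nu.\tag{A.7}$$

*Step 2: the penalty absorbs the residual score.* Let $\bar g$ be $g$ clipped to $[-A,A]$. Since $\Pi g=0$,

$$\langle g,z\rangle_\nu\le\langle(I-\Pi)\bar g,z\rangle_\nu+\|g-\bar g\|_\nu\|z\|_\nu.$$

The array $(I-\Pi)\bar g$ equals $\bar g_{kj}$ at a zero cell, and $\sum_{l\in G_{kj}}w_l(\bar g_{kj}-\bar g_{lj})/w(G_{kj})$ at any other cell. A strong pair link in a nonzero class contributes

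$$\frac{w_kw_l(\bar g_{kj}-\bar g_{lj})(z_{kj}-z_{lj})}{d\,w(G_{kj})}$$

to the inner product. This is at most its term in $\mathrm{Pen}(z)$, and the same is true of a strong link to zero. The other contributions total at most $2A\int q|z|\,d\nu$. Hence

$$\langle g,z\rangle_\nu\le\mathrm{Pen}(z)+(\|g-\bar g\|_\nu+2A\|q\|_\nu)\|z\|_\nu.\tag{A.8}$$

*Step 3: Theorem 3.* For $k\in\mathcal R$, convexity gives $\gamma_k^Tz_k\ge F_k(\hat u_k)-F_k(u^o_k)$. Use (A.1) with $v=u_k^o$, then (A.2), (A.7) and (A.8):

$$\frac\kappa4\|z\|_\nu^2\le\langle\gamma+g,z\rangle_\nu+o_p(1)\le(\|f\|_\nu+2A\|q\|_\nu+\|g-\bar g\|_\nu)\|z\|_\nu+o_p(1).$$

Let $n\to\infty$ and then $A\to\infty$. Lemmas 2 and 4 yield $\|z\|_\nu\to_p0$, which is the first claim.

Since $w(\mathcal R)\to_p1$, bounded convergence gives (3.2). For the normal approximation, remove from $\mathcal D_n$ the cells at which the integrand in (3.2) exceeds the square root of the integral.

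*Step 4: Theorem 2.* Define an array $\chi$ as follows. It is zero for $k\notin\mathcal R$. At the remaining zero cells, $\chi_{kj}=\operatorname{sign}(z_{kj})$. Elsewhere $\chi_{kj}=\operatorname{sign}(z_{kj}-\mu)$, where $\mu$ is a weighted median of $\{z_{lj}:l\in G_{kj}\cap\mathcal R\}$, chosen once for each class.

Within the regular part of each class, $\chi$ is a nondecreasing function of $z$. Taking the inner product of (A.6) with $\chi$ therefore gives

$$\mathrm{Pen}(\chi)\le\int_{k\in\mathcal R}(|\gamma|+f)\,d\nu=O_p(1).$$

The last bound follows from (A.3) and Step 3, and does not involve $A$.

Consider a cell with $\chi_{kj}\ne0$ and $q_{kj}\le1/4$. If it is a zero cell, its link to zero is strong. Otherwise, at least half of $G_{kj}\cap\mathcal R$, by weight, has $|\chi_{lj}-\chi_{kj}|\ge1$. Those among them with a strong link to the cell have weight at least $(1/2-q_{kj})w(G_{kj})\ge w(G_{kj})/4$. Each pair link is counted at most twice, so

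$$\mathrm{Pen}(\chi)\ge\frac A4\,\nu(\chi\ne0,\ q\le1/4).$$

Thus $\nu(\chi\neq0)\le O_p(1)/A+4\int q\,d\nu$. As $A$ is arbitrary, $\nu(\chi\neq0)\to_p0$.

Let $\mathcal C_n$ consist of the good cells with $\chi_{kj}=0$ and $|\hat u_{kj}|<\Lambda/2$, excluding slope cells with $0<|\beta^0_{kj}|\le2a\lambda$. Its measure tends to one by the last paragraph, Step 3 and C2. On $\mathcal C_n$, the array $z$ vanishes at zero cells and is constant on classes, as are $u^o$ and $\beta^0$. Also $|\hat\beta_{kj}-\beta^0_{kj}|<\lambda/2$ there. These facts give (a)–(c). ∎

### A.6. Proof of Theorem 4

Call coordinates of types (i) and (ii) *constrained*. Call the others, including the intercept, *free*.

The constrained coordinates of $u^o_k$ are zero or are shared by cells of measure at least $c/d$. They are therefore $O_p(1)$, and those of type (ii) eventually coincide with coordinates in $\mathcal D_n$. At free coordinates $g_{kj}=0$. By B2, these coordinates of $u_k^o$ are bounded linear functions of $\xi_k$ and the constrained ones. Hence $u_k^o=O_p(1)$, and the proof of Theorem 1 gives its normal approximation.

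Since $\Delta_k\to_p0$, we have $k\in\mathcal R$ with probability tending to one. By (A.1), $\tilde u_k=O_p(1)$, so all cells of model $k$ are good with probability tending to one.

Define a vector $v$ as follows. In case (i), $v_j=0$. In case (ii), $v_j$ is the common value of $\hat u$ on the part of the class in $\mathcal C_n$. At free coordinates, $v_j=u^o_{kj}$. Theorems 2 and 3 give $v=u_k^o+o_p(1)$.

At a free coordinate, (A.6), condition (iii) and Lemma 3(b) give $\gamma_{kj}=o_p(1)$.

Now suppose $\hat u_{kj}\ne v_j$ at a constrained coordinate. The links to members of the class in $\mathcal C_n$ all pull toward $v_j$, as does the link to zero in case (i). Their total strength is at least a fixed multiple of $\Lambda$. In case (ii), the link to zero eventually has weight zero, since otherwise $m_n\ge c/d$. Every other pair link of positive weight leads to a cell outside $\mathcal C_n$ or to a near tie. The corresponding models have weights $o_p(1)$ and $O(m_n)$, respectively. So for some $c'>0$, with probability tending to one,

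$$-\gamma_{kj}(\hat u_{kj}-v_j)\ge c'\Lambda|\hat u_{kj}-v_j|\quad\text{at all constrained }j.\tag{A.9}$$

The vector $H_kv-\xi_k$ is $O_p(1)$, and is $o_p(1)$ at free coordinates. Combining (A.9) with convexity and (A.1) gives

$$\frac\kappa4\|\hat u_k-v\|^2+\{c'\Lambda-O_p(1)\}\sum_{j\text{ constrained}}|\hat u_{kj}-v_j|\le o_p(1)(1+\|\hat u_k-v\|).$$

Thus $\hat u_k-v\to_p0$. Now (A.3) gives $\gamma_k=O_p(1)$. Since $\Lambda\to\infty$, (A.9) forces $\hat u_{kj}=v_j$ at all constrained coordinates with probability tending to one. ∎

### A.7. Proofs of Corollary 1 and Theorem 5

*Proof of Corollary 1.* By a diagonal argument, every sufficiently slowly growing $\Lambda$ satisfies $\Lambda^2\rho_n(14\Lambda/\kappa)\to0$ and $\Lambda^2\varepsilon_n(6a\lambda)\to0$. This gives C1. It also gives C2, since $m_n=\varepsilon_n(2a\lambda)$. Once $\Lambda\ge2A$, the set in C3 has measure at most $2\varepsilon_n(6a\lambda)$.

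Remove from $\mathcal C_n$ the slope cells with $W_{kj}(0)\le W_{kj}(2a\lambda)/2$, which have measure at most $2m_n$. Of two different classes within distance $\lambda$, this removes the lighter one, or both if their weights are equal. The stronger form of (c) follows. ∎

*Proof of Theorem 5.* In this model $H_k=I$, the scores are standard normal, and $\rho_n(M)\le n^{-1/2}$. Corollary 1 applies with one choice of $\Lambda$ along every sequence from $\mathcal P_n$. This proves sufficiency.

Conversely, suppose $\bar\varepsilon_n(C/\sqrt n)\ge2\pi$ along a subsequence, for some $C>0$ and $\pi\in(0,1/2]$. Draw independent Bernoulli$(\pi)$ labels $\eta_k$, and set $\beta^0_{k1}=1+C\eta_k/\sqrt n$. The impurity is zero for $r<C/\sqrt n$. For $C/\sqrt n\le r<1$ it equals $\bar\eta(1-\bar\eta)$, where $\bar\eta$ is the mean label. So the distribution lies in $\mathcal P_n$ with prior probability tending to one.

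The oracle averages independent standard normal variables over at most two classes, so $K^{-1}\sum_kE|u^o_{k1}|\le2/\sqrt K$. If (3.2) held uniformly, the rule $1\{\sqrt n(\hat\beta_{k1}-1)>C/2\}$ would estimate the labels with average error tending to zero.

However, the posterior of $\eta_k$ depends on the data only through one $N(C\eta_k,1)$ statistic. Its Bayes error is at least $2\pi\Phi(-C/2)>0$, where $\Phi$ is the standard normal distribution function. This is a contradiction. ∎

### A.8. Proofs of Corollary 2 and Proposition 1

*Proof of Corollary 2.* Q1 implies B1 and B2, and gives $b_n(r)=O(r)$ and $\sigma_n^2(r)=O(r)$. By Lemma 1(a), $\rho_n(14\Lambda/\kappa)=O(\lambda^{1/2})$, so C1 holds.

By Q2, the levels outside the plateaus at which $\beta_j$ is within $2a\lambda$ of any given number have weight $O(\lambda^{1/\vartheta}+1/K)$. Once $2a\lambda<c$, every near tie involves a level outside the plateaus. Thus $m_n=O(\lambda^{1/\vartheta}+1/K)$, which gives C2. The same count verifies condition (iii) of Theorem 4.

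Classes containing a plateau have weight bounded away from zero, and the other tied cells have vanishing measure. This gives C3. ∎

*Proof of Proposition 1.* Let $x_1$ be Bernoulli$(1/2)$. Independently, let $U$ have distribution function $\Psi_t(u)=u+t(u^2-u)$ on $(0,1)$, and set

$$y=U+x_1\{1+(U-1/2)_+^2\}.$$

The slope at level $\tau$ is $1+\{\Psi_t^{-1}(\tau)-1/2\}_+^2$, and its plateau ends at $1/2-t/4$. Q1 and Q2 hold uniformly for small $t\ge0$, with $\vartheta=2$.

Compare $t=0$ with $t=2/(K-1)$. The interval $(1/2-t/4,1/2]$ has the length of the grid spacing, so it contains a grid level. That level is tied to $\tau_1$ under the first distribution but not under the second.

The Kullback–Leibler divergence of the second sample law from the first is at most $nt^2\int_0^1(2u-1)^2du=nt^2/3$, which is bounded. For two laws at divergence $D$, the error probabilities of any test sum to at least $e^{-D}/2$ (Tsybakov (2009, Lemma 2.6)). They therefore cannot both tend to zero. ∎
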